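# Limits of Span Filtering under Topic Dependence: Sentence-Complexity Exponents for Bounded-Context Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Machine-generated texts (MGTs) can contain spans that are distributed like human writing. Wu et al. proposed deleting such spans before detection, and analyzed a model in which each sentence depends on the running average of earlier ones with strength $\rho$. We determine how far this strategy can go when the detector has bounded context. We use a two-symbol instance of their model, with one dependent sequence, $1/2<\rho<1$, and a gap $\gamma$ between human and machine sentence frequencies. An unrestricted detector needs $\Theta(\gamma^{-2})$ sentences for a fixed AUROC. Consider instead any position-blind span filter that always keeps at least one kind of span, followed by any order-invariant pooling of bounded windows. We prove that it needs order $\gamma^{-e(\rho)}$ sentences, where $e(\rho)=\min\{1/(1-\rho),\,2/(2\rho-1)\}$. At the peak $e(3/4)=4$, our lower bound loses a squared logarithm. A detector that reads pairs of sentences and deletes nothing attains the exponent. We also prove that pooling disjoint spans recovers the unrestricted rate only if the spans contain order $\gamma^{-4(1-\rho)}$ sentences, and that this length suffices.

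**Index Terms**—Machine-generated text detection, span filtering, lower bounds, reinforced processes.

## I. Introduction

The number of sentences needed to recognize an MGT depends on how close the generator is to human writing and on how strongly the sentences depend on each other [2]. Wu et al. [1] added a third factor, the proportion $\alpha$ of hidden human-like spans. If human and machine sentences are at total variation distance $\delta$, the usable gap shrinks to
$$\gamma=(1-\alpha)\delta .$$
Their stacked framework scores short spans in isolation, deletes the most human-like ones, and runs the detector again on the remainder.

The bounds in [1], [2] concern a detector with unrestricted access to the text. For one dependent sequence of $n$ sentences, the bounds of [1] contain the term $(n-1)\rho/\gamma$, so they give no finite rate as $\gamma\to0$ at fixed $\rho$. On long texts, a detector of fixed context must also pool many local views. This leaves three questions:

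- **RQ1**: How many sentences does the best stacked detector with bounded context need?
- **RQ2**: How long must the spans be for pooling to match an unrestricted detector?
- **RQ3**: Which detectors attain these limits, and do they need to filter?

We answer them for a two-symbol instance with one sequence and $1/2<\rho<1$. The table gives the exponent of $1/\gamma$ in the sentence complexity. Its first row is a routine benchmark.

| Detector | $1/2<\rho\le 3/4$ | $3/4\le\rho<1$ |
|---|---|---|
| Unrestricted | $2$ | $2$ |
| Stacked, single sentences | $1/(1-\rho)$ | $1/(1-\rho)$ |
| Stacked, any fixed range $\ge2$ | $1/(1-\rho)$ | $2/(2\rho-1)$ |

The paper makes three contributions, all theoretical.

- **We prove a lower bound for the whole filter-then-detect pipeline (Section III-C).** It holds for every position-blind filter that always keeps some kind of span, and every order-invariant pooling of bounded windows, however they are trained. It is tight up to constants, except for a squared logarithm at $\rho=3/4$.
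- **We find the span length needed for the optimal rate (Section III-D).** For detectors that pool disjoint spans, it is of order $\gamma^{-4(1-\rho)}$.
- **We construct detectors that attain the exponents without filtering (Section IV).** They are given the model parameters, as is the likelihood-ratio detector of [1].

## II. Related Work

Detection limits were related to total variation in [3] and to text length in [2], which uses the dependence model adopted by [1]. Li et al. [4] found the detection boundary for contaminated finite-order Markov sources and showed when clipping scores helps. Han et al. [5] studied empirically when token filtering helps. These works do not give a lower bound for bounded-context detectors under long memory.

On two symbols, the model is the correlated Bernoulli process of Drezner and Farnum [6], a biased form of the elephant random walk [7]. Its sample mean changes behavior at $\rho=1/2$ [8], and we use the standard martingale representation [9]. Bercu and Laulin [10] estimate the memory parameter from the ordered path. Our Lemma 1 uses the difference recurrence of Trinas and Valle [11], with a bias and in $\ell^1$ rather than $\ell^\infty$. Our transition at $\rho=3/4$ is not the walk's usual one, which corresponds to $\rho=1/2$. It arises like the threshold for quadratic statistics of long-memory sequences [12].

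Our proof permutes excursions to preserve window counts, following Diaconis and Freedman [13], and uses an exchangeable-pair identity in the spirit of Stein [14]. Han and Niles-Weed [15] study shuffled independent observations. Here the pieces are neither independent nor exchangeable. To our knowledge, the information bounds in Lemma 5 and the resulting exponents for windows and spans are new.

## III. Bounded Context Makes Detection Harder

### A. Formalization of MGT Detection

**Text Data Definition.** Sentences take values in $\{0,1\}$. Let $h=\mathrm{Ber}(\mu_0)$ and $m=\mathrm{Ber}(\mu_0+\delta)$, where $1/4\le\mu_0<\mu_0+\delta\le3/4$. Write $S_t=X_1+\dots+X_t$. The dependence condition of [1], [2] is
$$\mathbb E[X_{t+1}\mid X_1,\dots,X_t]=\rho\,\frac{S_t}{t}+(1-\rho)\,\mathbb E[X_{t+1}]. \tag{1}$$
Taking expectations shows that all sentences have the same mean $\mu$. On two symbols, (1) then determines the whole law, which we call $P_\mu$.

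Human text has law $P_{\mu_0}$. Since the means must agree, the human-like sentences of an MGT are spread evenly in expectation. Each sentence thus has marginal $\alpha h+(1-\alpha)m$, with $0\le\alpha<1$. The MGT has law $P_{\mu_1}$, where $\mu_1=\mu_0+\gamma$.

**Problem Definition.** Fix $\rho\in(1/2,1)$ and a target AUROC $\epsilon\in(1/2,1)$. The sentence complexity of a class of detectors is the least $n$ at which some member attains AUROC $\epsilon$. Detectors may depend on $n$ and on all model parameters.

Our lower bounds apply to the worst case of any family containing this instance. Our upper bounds apply on any sentence space with a binary feature that follows these laws.

### B. Stacked Detectors

A **stacked detector of range $R$** chooses $k,w\le R$ and has three steps.

1. **Splitting.** The text is cut into consecutive spans of $k$ sentences. The last may be shorter.
2. **Filtering.** A possibly randomized rule sees all spans and deletes some. It is position-blind: permuting the full-length spans permutes the law of the deletion mask in the same way. There is a span $s^\star\in\{0,1\}^k$ whose copies are never deleted.
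3. **Detection.** The retained spans are concatenated and padded with $w-1$ blanks at each end. The output is an arbitrary function of two multisets: the original spans, and all windows of $w$ consecutive symbols of the padded text.

The filter of [1] deletes a bounded fraction of the lowest-scoring spans, provided their scores are below a threshold $r_e$. It satisfies Step 2 if ties are broken at random and some span scores at least $r_e$. Step 3 includes any average of scores computed with bounded context, even when the context crosses a deletion. Write $n_R$ for the sentence complexity of this class.

A **span-pooling detector** is any possibly randomized function of the multiset of spans. For this class, $k$ may grow as $\gamma\to0$.

### C. Detection Challenge of Bounded Context

**Theorem 1 (Sentence Complexity of Stacked Detection).** *In the setting of Section III-A, for every fixed $R\ge2$,*
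$$n_R\asymp\begin{cases}\gamma^{-1/(1-\rho)},&1/2<\rho<3/4,\\ \gamma^{-2/(2\rho-1)},&3/4<\rho<1.\end{cases}$$
*At $\rho=3/4$,*
$$\gamma^{-4}/\log^2(1/\gamma)\lesssim n_R\lesssim\gamma^{-4}.$$
*For every $\rho\in(1/2,1)$, $n_1\asymp\gamma^{-1/(1-\rho)}$. The constants depend only on $\rho,\epsilon,R$. All upper bounds are attained without deleting any span.*

The proof is given in Appendices A–F. For $\rho\neq3/4$, the theorem shows that filtering and training can improve on the detectors of Section IV by at most a constant factor. Hidden spans multiply the complexity by order $(1-\alpha)^{-e(\rho)}$, where $e(\rho)>2$. Their absence would not close the gap to the unrestricted rate, since the theorem also holds at $\alpha=0$.

The theorem also explains when it pays to move from sentences to spans. Pairs improve the exponent exactly when $\rho>3/4$, and longer bounded spans improve it no further.

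### D. Span Length Needed for the Optimal Rate

For $0<\theta\le1$, define
$$\Phi(\theta)=\begin{cases}\theta^{\min\{2\rho-1,\;2-2\rho\}},&\rho\ne3/4,\\ \theta^{1/2}\log(e/\theta),&\rho=3/4.\end{cases}$$

**Theorem 2 (Sentence Complexity of Span Pooling).** *In the setting of Section III-A, let $\theta=\min\{1,k^{1/(2-2\rho)}/n\}$.*

*(a) Every span-pooling detector has AUROC at most $\frac12+C\gamma\sqrt{n\Phi(\theta)}$, where $C$ depends only on $\rho$.*

*(b) If such a detector attains AUROC $\epsilon$ with $n\le A\gamma^{-2}$, then $k\ge c\gamma^{-4(1-\rho)}$, where $c=c(\rho,\epsilon,A)>0$. Conversely, AUROC $\epsilon$ is attainable with $n\lesssim\gamma^{-2}$ and $k\lesssim\gamma^{-4(1-\rho)}$.*

The proof is given in Appendices E and F. Part (a) says that pooling retains at most a fraction of order $\Phi(\theta)$ of the information in the text.

## IV. Proposed Method

### A. Theory-motivated Principle

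The following intuition is made precise in Appendix F. Early sentences set a random topic whose influence decays slowly. They shift the average $\bar X=S_n/n$ by an offset $x_n=\bar X-\mu$ of order $n^{\rho-1}$. Comparing $\bar X$ with $(\mu_0+\mu_1)/2$ therefore works once $\gamma\gg n^{\rho-1}$. We call this the *mean test*.

The decay of the topic also makes neighboring sentences agree slightly more often than $\bar X$ predicts. This excess is proportional to $x_n^2$, and pairs measure it with error $n^{-1/2}$. The two hypotheses predict values of $x_n^2$ that differ by about $\gamma n^{\rho-1}$. They can therefore be separated once $\gamma\gg n^{1/2-\rho}$. This beats the mean test when $\rho>3/4$.

### B. Topic-corrected Detector

Let $k=2d$ and $n=Nk$. Let $A_b,A_b'$ be the averages of the two halves of span $b$, and set
$$Q=\frac1N\sum_{b=1}^NA_bA_b'-\bar X^2 .$$
Define $a_0=0$, $a_1=1$ and $a_{t+1}=(1+\rho/t)a_t$ for $t\ge1$. With $s_b=(2b-1)d$, put
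$$\phi_b=\frac{a_{s_b}-a_{s_b-d}}d,\qquad \phi_b'=\frac{a_{s_b+d}-a_{s_b}}d,\qquad \beta=\frac{n^2}{a_n^2N}\sum_{b=1}^N\phi_b\phi_b'-1 .$$
The detector selects the $j\in\{0,1\}$ that minimizes $|Q-\beta(\bar X-\mu_j)^2|$. It runs in linear time and uses only the multiset of spans.

**Theorem 3 (Validity of Topic Correction).** *There are $N_0$ and $C$, depending only on $\rho$, such that for every even $k$ and $N\ge N_0$, both error probabilities are at most $CG^{-1/4}$, where*
$$G=\gamma^2\min\{n,\;kn^{2\rho-1}\}.$$

The proof is given in Appendix F. Since $G=\gamma^2n\theta^{2-2\rho}$, this matches Theorem 2(a) at every such span length when $\rho>3/4$.

### C. Framework Analysis

**1) One bit of position restores the optimal rate.** Let $n'=\lfloor n/2\rfloor$. By Appendix A, the statistic $S_n-(a_n/a_{n'})S_{n'}$ has variance $O(n)$ and mean $\mu(n-n'a_n/a_{n'})\sim\mu(1-2^{\rho-1})n$. So $O(\gamma^{-2})$ sentences suffice if the detector knows which half each sentence comes from. By (3) and (4) below, no detector does better.

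**2) Several sequences.** Suppose the text has independent sequences of lengths $c_1,\dots,c_L$ and common $\rho$, with spans and windows formed inside sequences. Lemmas 2 and 5 apply to each sequence, and Fisher information adds. A stacked detector of fixed range therefore needs
$$\gamma^2\sum_jc_j\Phi(1/c_j)\gtrsim1.$$
For equal lengths and $\rho\ne3/4$, this gives $n\gtrsim\gamma^{-2}c_1^{\min\{2\rho-1,2-2\rho\}}$.

**3) Scope.** Theorem 1 does not constrain a second pass that reads the whole retained text with positions, or a filter told the origin of each sentence. Some bound on the window length is necessary. Two given substrings of length $w-1$ agree with probability at most $(1-(1-\rho)/4)^{w-1}$. Once $w\ge C\log n$, they are all distinct with high probability, and the windows determine the text, as in sequence assembly [16].

## V. Conclusion

On a two-symbol instance of the model of [1] with $1/2<\rho<1$, position-blind filtering with bounded context cannot approach the unrestricted sentence complexity. Its best exponent peaks at $4$ and is attained without filtering. Polynomially long spans, or one bit of position per sentence, remove the loss.

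Two gaps remain. We have not removed the logarithm at $\rho=3/4$. For $\rho<3/4$, our bounds do not match at span lengths strictly between the bounded and the critical orders.

## Appendix A. Preliminaries

Throughout, $\mu\in[1/4,3/4]$, and $\|\cdot\|_q$ is the $L^q(P_\mu)$ norm with $q\le8$. Constants $C$ depend only on $\rho$. We extend the text to an infinite sequence. Set
$$Z_t=S_t-\mu t,\qquad x_t=Z_t/t,\qquad p_t=\mu+\rho x_t,\qquad e_t=X_t-p_{t-1},$$
with $x_0=0$. Then $p_t\in[\kappa,1-\kappa]$ for $\kappa=(1-\rho)/4$, and the $e_t$ are martingale differences bounded by $1$.

Since $Z_{t+1}=(1+\rho/t)Z_t+e_{t+1}$, we have
$$Z_t=a_tM_t,\qquad M_t=\sum_{i\le t}e_i/a_i,\qquad a_t\sim t^\rho/\Gamma(1+\rho).$$
Let $M^*=\sup_t|M_t|$. Burkholder's maximal inequality gives, for $1\le t\le t'$,
$$\begin{gathered}\|M^*\|_q\le C,\qquad |x_t|\le CM^*t^{\rho-1},\\ \Big\|\max_{t\le s\le t'}|M_s-M_t|\Big\|_q\le C\min\{t^{1/2-\rho},\,(t'-t)^{1/2}t^{-\rho}\}.\end{gathered}\tag{2}$$

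The score of the first $n$ sentences is
$$\Psi=\partial_\mu\log P_\mu=\frac{e_1}{\mu(1-\mu)}+(1-\rho)\sum_{t=2}^n\frac{e_t}{p_{t-1}(1-p_{t-1})}.$$
With $c_\mu=(1-\rho)/(\mu(1-\mu))$, orthogonality and (2) give
$$\|\Psi\|_2^2\le Cn,\qquad \Big\|\Psi-c_\mu\sum_{t\le n}e_t\Big\|_2\le Cn^{\rho-1/2}. \tag{3}$$

For a statistic $B$, let $I_B=\sup_\mu\|\mathbb E[\Psi\mid B]\|_2^2$. Every event $E$ determined by $B$ satisfies $|\partial_\mu P_\mu(E)|=|\mathbb E[1_E\Psi]|\le\sqrt{I_B}$. Let TV be the distance between the two laws of $B$. Any randomized function of $B$ then has
$$\mathrm{AUROC}\le\tfrac12+\mathrm{TV}\le\tfrac12+\gamma\sqrt{I_B}. \tag{4}$$
The first inequality holds because replacing the MGT by an independent human text gives AUROC $1/2$.

**Lemma 1.** *We have $\max_sP_\mu(S_n=s)\le Cn^{-\rho}$. The laws of $S_n$ under $\mu_0$ and $\mu_1$ are within total variation $C\gamma n^{1-\rho}$.*

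*Proof.* Let $\nu_t$ be the law of $S_t$. Put $\Delta_t(s)=\nu_t(s)-\nu_t(s-1)$ and $q_t(s)=(1-\rho)\mu+\rho s/t$. We have
$$\nu_{t+1}(s)=(1-q_t(s))\nu_t(s)+q_t(s-1)\nu_t(s-1).$$
Because $q_t$ is affine, subtraction gives the recurrence of [11]:
$$\Delta_{t+1}(s)=(1-q_t(s))\Delta_t(s)+q_t(s-2)\Delta_t(s-1).$$
Each $\Delta_t(s)$, $0\le s\le t+1$, is passed on with weights $1-q_t(s)$ and $q_t(s-1)$. These sum to $1-\rho/t$ and are nonnegative when $t\ge1/\kappa$. Hence $\sum_s|\Delta_t(s)|\le Ct^{-\rho}$, which gives the first claim.

Changing $\mu_0$ to $\mu_1$ in one transition changes the image of $\nu_t$ by $-(1-\rho)\gamma\Delta_t$. Transitions contract $\ell^1$. The two laws therefore differ in $\ell^1$ by at most $2\gamma+C\gamma\sum_{t<n}t^{-\rho}$. ∎

## Appendix B. Reduction to Shuffled Pieces

Fix $K$ and a nonempty set $\mathcal A\subseteq\{0,1\}^K$. Divide the sequence into consecutive blocks of length $K$, and cut after each block in $\mathcal A$. Call the resulting strings *pieces*.

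Piece $b$ has length $\ell_b$ and ends at time $t_b\ge b$. Each block lies in $\mathcal A$ with conditional probability at least $\kappa^K$. Thus $\ell_b$ has exponential tails, uniformly in the past. Constants $C_K$ depend only on $\rho$ and $K$.

Let $N=\max\{b:t_b\le n\}$, with $t_0=0$. The *summary* $B$ consists of the first piece (if $N\ge1$), the multiset of pieces $2,\dots,N$, and the unfinished suffix of the text. It determines $N$.

For span pooling, take $K=k$ and $\mathcal A=\{0,1\}^k$. We call this the *span case*. The pieces are the spans, so the detector is a randomized function of $B$.

**Lemma 2.** *For a stacked detector, take $K=kw$ and $\mathcal A=\{(s^\star)^w\}$. The conditional law of the output given the text depends only on $B$.*

*Proof.* Two texts with the same summary differ by a permutation of pieces $2,\dots,N$, which permutes full-length spans. By position-blindness, we can couple the masks so that each mask entry moves with its span.

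Every piece ends with $w$ retained copies of $s^\star$. Consider a window that ends in the retained part of a later piece, or in the suffix and final padding. It is determined by that part and the string $(s^\star)^w$ preceding it. Windows ending in the first piece are unchanged. Both multisets in Step 3 therefore agree. ∎

## Appendix C. The Exchange Identity

Write $\mathbb E_b$ for expectation given the first $b$ pieces. Define
$$u_b=Z_{t_b}-Z_{t_{b-1}},\qquad \bar u_b=\mathbb E_bu_{b+1},\qquad \xi_b=u_b-\bar u_{b-1}.$$
For $b\ge2$, let $\Lambda_b$ be the log-ratio of the probability of the first $b+1$ pieces to their probability with pieces $b$ and $b+1$ exchanged. Set
$$V_b=(u_b-u_{b+1})\tanh(\Lambda_b/2),\qquad D_b=u_b-u_{b+1}-V_b,$$
$$r_b=D_b-(1-\rho/b)\xi_b+\xi_{b+1}.$$
Finally, let $\pi_2=1$ and $\pi_{b+1}=(1-\rho/b)\pi_b$, so that $\pi_b\asymp b^{-\rho}$.

**Lemma 3.** *We have $\mathbb E_{b-1}r_b=0$ and*
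$$r_b=\frac\rho b\xi_b-(\bar u_b-\mathbb E_{b-1}\bar u_b)-(V_b-\mathbb E_{b-1}V_b). \tag{5}$$
*For $2\le i\le j$, on the event $\{j\le N\}$,*
$$\mathbb E\Big[\frac{\xi_j}{\pi_j}\,\Big|\,B\Big]=\mathbb E\Big[\frac{\xi_i}{\pi_i}+\sum_{b=i}^{j-1}\frac{r_b}{\pi_{b+1}}\,\Big|\,B\Big]. \tag{6}$$

*Proof.* Exchanging pieces $b$ and $b+1$ reverses the signs of $U=u_b-u_{b+1}$ and $\Lambda_b$, and preserves $V_b$. It multiplies the probability by $e^{-\Lambda_b}$. This remains true with later sentences included, since their conditional probabilities depend only on position and running count.

The contributions of an outcome and its exchange to the mean of $D_b$ cancel, because
$$(U-V_b)+e^{-\Lambda_b}(-U-V_b)=0 .$$
The exchange fixes the first $b-1$ pieces, so $\mathbb E_{b-1}D_b=0$. On $\{b<N\}$ it also fixes $B$, so $\mathbb E[D_b\mid B]=0$ there.

Expanding $D_b=D_b-\mathbb E_{b-1}D_b$ gives
$$D_b=\xi_b-\xi_{b+1}-(\bar u_b-\mathbb E_{b-1}\bar u_b)-(V_b-\mathbb E_{b-1}V_b).$$
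This proves (5), and hence $\mathbb E_{b-1}r_b=0$. The definition of $r_b$ also gives
$$\frac{\xi_{b+1}}{\pi_{b+1}}=\frac{\xi_b}{\pi_b}+\frac{r_b-D_b}{\pi_{b+1}}.$$
Summing and conditioning on $B$ proves (6). ∎

Each $r_b$ is determined by the first $b+1$ pieces. Terms at distance at least two are therefore orthogonal. Splitting even and odd indices gives, for deterministic $\lambda_b$,
$$\Big\|\sum_b\lambda_br_b\Big\|_2^2\le2\sum_b\lambda_b^2\|r_b\|_2^2. \tag{7}$$

## Appendix D. Size of the Remainder

**Lemma 4.** *(i) For every $\mathcal A$ and $b\ge2$, $\|r_b\|_2\le C_Kb^{\rho-2}$.*

*(ii) In the span case, let $b_0=1+\lceil k^{(2\rho-1)/(2-2\rho)}\rceil$. Then $\|\xi_b\|_2\le C\sqrt k$ for $b\ge2$, and $\|r_b\|_2\le Ck^\rho b^{\rho-2}$ for $b\ge b_0$.*

*Proof.* **Step 1: the cost of an exchange.** Given the first $s\ge1$ sentences, the probabilities of the next two satisfy
$$P(10)-P(01)=\frac{\rho}{s+1}\Big(\frac{S_s}{s}-p_s\Big)=\frac{\rho(1-\rho)x_s}{s+1}.$$
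Both probabilities are at least $\kappa^2$. Transposing these two symbols thus changes the log-probability of a string by at most $C|Z_s|/s^2$.

Put $t=t_{b-1}$, $\ell=\ell_b+\ell_{b+1}$ and $H=\max_{j\le\ell}|Z_{t+j}-Z_t|$. Draw the two orders of the pieces as lattice paths. They have the same endpoints, and $|Z_{t+j}-Z_t|\le3H$ along both. They therefore enclose at most $6H\ell$ unit cells.

Flipping these cells one at a time turns one path into the other through paths lying between them. Each flip is an adjacent transposition. Hence $|\Lambda_b|\le CH\ell(|Z_t|+H)/t^2$. Since $|u_b-u_{b+1}|\le3H$ and $|\tanh y|\le|y|$,
$$|V_b|\le CH^2\ell\,(|Z_t|+H)/t^2. \tag{8}$$

**Step 2: the span case.** Here $t=(b-1)k$ and $\ell=2k$. We have $\xi_b=a_{bk}(M_{bk}-M_t)$, so $\|\xi_b\|_2\le C\sqrt k$ by (2).

For $b\ge b_0$ we have $kt^{\rho-1}\le C\sqrt k$. Writing
$$Z_{t+j}-Z_t=(a_{t+j}-a_t)M_t+a_{t+j}(M_{t+j}-M_t)$$
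and using (2) gives $\|H\|_6\le C\sqrt k\le Ct^\rho$. Hölder's inequality in (8) yields
$$\|V_b\|_2\le Ck^2t^{\rho-2}\le Ck^\rho b^{\rho-2}.$$
Also, $\bar u_b=(a_{(b+1)k}/a_{bk}-1)Z_{bk}$. The factor in parentheses is $\rho/b+O(b^{-2})$, uniformly in $k$. Thus
$$\bar u_b-\mathbb E_{b-1}\bar u_b=(\rho/b+O(b^{-2}))\xi_b.$$
Equation (5) now proves (ii).

**Step 3: general pieces.** Using $H\le\ell$ and $t\ge b/2$ in (8) gives $\|V_b\|_2\le C_Kb^{\rho-2}$. It remains to estimate $\bar u_b$.

For $(x,v)\in[-\mu,1-\mu]\times[0,1]$, generate one piece $y$ as follows. After $j$ symbols, the next is $1$ with probability
$$\mu+\rho\,\frac{x+vz_j}{1+vj},\qquad z_j=\sum_{i\le j}(y_i-\mu).$$
At $(x,v)=(x_t,1/t)$, this is the true law of a piece starting after time $t$. Let $f(x,v)$ be the expected centered sum of the piece and $g(x,v)$ its expected length.

The displayed probability lies in $[\kappa,1-\kappa]$. Its first derivatives are $O(1+j)$ and its second derivatives are $O(1+j^2)$. Derivatives of order at most two of the probability of a piece $y$ are therefore at most $C|y|^4$ times that probability. The uniform exponential tails justify termwise differentiation. So $f$ and $g$ have first and second derivatives bounded by $C_K$.

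At $v=0$ the symbols are independent, and Wald's identity gives $f(x,0)=\rho x\,g(x,0)$. With $\bar\ell=g(0,0)$, it follows that $\partial_xf(0,0)=\rho\bar\ell$.

We have $\bar u_b=f(x_{t_b},1/t_b)$. Over piece $b$, the arguments change by
$$x_{t_b}-x_t=\frac{u_b-\ell_bx_t}{t_b},\qquad \Big|\frac1{t_b}-\frac1t\Big|\le\frac{\ell_b}{t^2}.$$
Taylor's theorem and $\partial_xf(x_t,1/t)=\rho\bar\ell+O_K(|x_t|+1/b)$ give
$$\Big|\bar u_b-\bar u_{b-1}-\frac{\rho\bar\ell\,u_b}{t_b}\Big|\le C_K\Big(\frac{\ell_b|x_t|}b+\frac{\ell_b^2}{b^2}\Big). \tag{9}$$

For $j\ge2$, the Lipschitz bound on $g$ gives $|\mathbb E_{j-1}\ell_j-\bar\ell|\le C_K(M^*j^{\rho-1}+1/j)$. Applying Burkholder's inequality to the centered lengths, we obtain
$$\|t_b-b\bar\ell\|_4\le C_K(\sqrt b+b^\rho)\le C_Kb^\rho.$$
Since $|\bar\ell/t_b-1/b|\le|t_b-b\bar\ell|/b^2$, (9) implies
$$\|\bar u_b-\bar u_{b-1}-\rho u_b/b\|_2\le C_Kb^{\rho-2}.$$
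Subtracting the conditional mean $\mathbb E_{b-1}$ does not increase this norm. It turns the expression into $\bar u_b-\mathbb E_{b-1}\bar u_b-\rho\xi_b/b$. Equation (5) proves (i). ∎

## Appendix E. Proofs of the Lower Bounds

**Lemma 5.** *(i) For every $\mathcal A$, $I_B\le C_K\,n\Phi(1/n)$.*

*(ii) In the span case, $I_B\le Cn\Phi(\theta)$, with $\theta$ as in Theorem 2.*

*Proof.* Let $\tilde\xi_b$ be the sum of $e_t$ over piece $b$. Optional stopping gives $\mathbb E_{b-1}\tilde\xi_b=0$.

(i) The difference $\xi_b-\tilde\xi_b$ is the conditionally centered version of $\rho\sum_{t_{b-1}\le t<t_b}x_t$. It is a martingale difference, with $L^2$ norm at most $C_Kb^{\rho-1}$ for $b\ge2$. By Doob's inequality, its sum over $2\le b\le N$ has norm at most $C_Kn^{\rho-1/2}$.

The first piece and the suffix contribute at most $2\max_{b\le n+1}\ell_b$ to $\sum_{t\le n}e_t$. By the fourth-moment bound, this has norm at most $C_Kn^{1/4}$. With (3),
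$$\Big\|\Psi-c_\mu\sum_{j=2}^N\xi_j\Big\|_2\le C_K\big(n^{\rho-1/2}+n^{1/4}\big).$$

Apply (6) with $i=2$, followed by (7) and Lemma 4(i). For $2\le j\le n$,
$$\big\|1_{\{j\le N\}}\mathbb E[\xi_j\mid B]\big\|_2\le C_Kj^{-\rho}\Big(\sum_{b\le n}b^{4\rho-4}\Big)^{1/2}.$$
Summing over $j$ gives
$$I_B\le C_K\Big(n^{2\rho-1}+n^{1/2}+n^{2-2\rho}\sum_{b\le n}b^{4\rho-4}\Big)\le C_Kn\Phi(1/n).$$

(ii) Here $N=\lfloor n/k\rfloor$ and $kb_0\asymp k^{1/(2-2\rho)}$. If $N\le2b_0$, then $\theta$ is bounded below, and (3) suffices. Otherwise $b_0\asymp\theta N$.

For $b\ge2$, the difference $\xi_b-\tilde\xi_b$ is the sum of $(a_{bk}/a_t-1)e_t$ over the span. Its norm is at most $C\sqrt k/b$, and these differences are orthogonal. The first span and the suffix contribute norm $O(\sqrt k)$. The terms $\xi_2,\dots,\xi_{2b_0}$ together contribute $O(\sqrt{kb_0})$. Hence
$$\Big\|\Psi-c_\mu\sum_{2b_0<j\le N}\xi_j\Big\|_2^2\le C\big(kb_0+n^{2\rho-1}\big).$$

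For $j>2b_0$, average (6) over $b_0<i\le2b_0$. Orthogonality of the $\xi_i$, (7) and Lemma 4(ii) give
$$\|\mathbb E[\xi_j\mid B]\|_2\le Cj^{-\rho}\Big(kb_0^{2\rho-1}+k^{2\rho}\sum_{b=b_0}^Nb^{4\rho-4}\Big)^{1/2}.$$
Summing over $j$, we obtain
$$I_B\le C\Big(kb_0+n^{2\rho-1}+N^{2-2\rho}kb_0^{2\rho-1}+N^{2-2\rho}k^{2\rho}\sum_{b=b_0}^Nb^{4\rho-4}\Big).$$
Use $b_0\asymp\theta N$ and $kn^{2\rho-1}=n\theta^{2-2\rho}$. The first three terms are $O(n\theta)$, $O(n\theta^{2-2\rho})$ and $O(n\theta^{2\rho-1})$. The last is
$$O\Big(n\theta^{2-2\rho}\sum_{b=b_0}^N\frac1N\Big(\frac bN\Big)^{4\rho-4}\Big).$$
This sum is $O(\theta^{4\rho-3})$ for $\rho<3/4$, $O(\log(e/\theta))$ for $\rho=3/4$, and $O(1)$ for $\rho>3/4$. Every term is thus $O(n\Phi(\theta))$. ∎

**Lower bounds in Theorem 1.** Lemma 2, Lemma 5(i) and (4), with $K\le R^2$, show that AUROC $\epsilon$ requires $\gamma^2n\Phi(1/n)\gtrsim1$. The quantity $n\Phi(1/n)$ equals $n^{2-2\rho}$ for $\rho<3/4$, $\sqrt n\log(en)$ for $\rho=3/4$, and $n^{2\rho-1}$ for $\rho>3/4$. Solving for $n$ gives the three bounds.

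At range $1$, the conditional law of the output depends only on $S_n$. Lemma 1 and the first inequality in (4) then require $\gamma n^{1-\rho}\gtrsim1$. ∎

**Lower bounds in Theorem 2.** Part (a) follows from Lemma 5(ii) and (4). Thus AUROC $\epsilon$ requires $\gamma^2n\Phi(\theta)\gtrsim1$.

Since $\Phi$ is bounded, $n\gtrsim\gamma^{-2}$. If also $n\le A\gamma^{-2}$, then $\Phi(\theta)$ is bounded below, and so is $\theta$. Therefore $k\gtrsim n^{2-2\rho}\gtrsim\gamma^{-4(1-\rho)}$. ∎

## Appendix F. Proofs of the Upper Bounds

**Proof of Theorem 3.** Let $\mu$ be the true mean, and put $y_b=A_b-\mu$ and $y_b'=A_b'-\mu$. Then
$$Q=\frac1N\sum_by_by_b'-x_n^2.$$
With $s=s_b$, write $y_b=\phi_bM_s+\zeta_b$ and $y_b'=\phi_b'M_s+\zeta_b'$, where
$$\zeta_b=\frac{a_{s-d}}d(M_s-M_{s-d}),\qquad \zeta_b'=\frac{a_{s+d}}d(M_{s+d}-M_s).$$
We have $\zeta_1=0$ and $0\le\phi_b,\phi_b'\le Cs^{\rho-1}$. By (2), $\|\zeta_b\|_4,\|\zeta_b'\|_4\le Cd^{-1/2}$. Expand
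$$y_by_b'=\phi_b\phi_b'M_n^2+\big[y_b\zeta_b'+\phi_b'M_{s-d}\zeta_b\big]+\big[\phi_b\phi_b'(M_s^2-M_n^2)+\phi_b'(M_s-M_{s-d})\zeta_b\big].$$

The first bracket is a martingale difference in $b$, with squared norm at most $C(s^{2\rho-2}+1/d)/d$. Its average over $b$ has $L^2$ norm at most $C(n^{\rho-3/2}+(nk)^{-1/2})$.

By (2), the second bracket has $L^1$ norm at most $C(s^{\rho-3/2}+1/s)\le Cs^{\rho-3/2}$. Its average has $L^1$ norm at most $Cn^{\rho-3/2}$. Since $M_n=nx_n/a_n$,
$$\mathbb E|Q-\beta x_n^2|\le C\big(n^{\rho-3/2}+(nk)^{-1/2}\big)\le C\gamma n^{\rho-1}G^{-1/2}. \tag{10}$$

We next bound $\beta$ from below. As $b\to\infty$, uniformly in $k$ and $N\ge b$,
$$(n/a_n)^2\phi_b\phi_b'=(1+o(1))\,\rho^2\big((b-\tfrac12)/N\big)^{2\rho-2}.$$
The first $J$ spans contribute $O((J/N)^{2\rho-1})$ to $\beta$. Hence, uniformly in $k$ as $N\to\infty$,
$$\beta\to\frac{\rho^2}{2\rho-1}-1=\frac{(1-\rho)^2}{2\rho-1}>0 .$$
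Choose $N_0$ so that $\beta$ is at least half this limit.

Let $\bar\mu=(\mu_0+\mu_1)/2$. The two predictions $\beta(\bar X-\mu_j)^2$ differ by $2\beta\gamma|\bar X-\bar\mu|$. An error therefore requires
$$|Q-\beta x_n^2|\ge\beta\gamma|\bar X-\bar\mu|.$$
For any $\eta>0$, Lemma 1 gives
$$P_\mu(|\bar X-\bar\mu|\le\eta n^{\rho-1})\le C(\eta+n^{-\rho}).$$
By (10) and Markov's inequality, the error probability is at most $C(\eta+n^{-\rho}+G^{-1/2}/\eta)$. Take $\eta=G^{-1/4}$. Since $G\le n$, we have $n^{-\rho}\le G^{-1/4}$, which completes the proof. ∎

**Upper bounds in Theorems 1 and 2.** A binary detector with both errors at most $1-\epsilon$ has AUROC at least $\epsilon$.

By (2) and Chebyshev's inequality, the mean test has errors at most $Cn^{2\rho-2}/\gamma^2$. It has range $1$, so $n_R\lesssim\gamma^{-1/(1-\rho)}$ for every $R\ge1$.

The topic-corrected detector with $k=2$ has range $2$, and $G\ge\gamma^2n^{2\rho-1}$. So $n_R\lesssim\gamma^{-2/(2\rho-1)}$ for every $R\ge2$. Neither detector deletes a span, which completes Theorem 1.

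For Theorem 2(b), take $n_0=A\gamma^{-2}$, $k=2\lceil n_0^{2-2\rho}\rceil$ and $n=k\lceil n_0/k\rceil$. Then $G\ge A$. When $A$ is large in terms of $\rho$ and $\epsilon$, we have $N\ge N_0$, and Theorem 3 gives AUROC at least $\epsilon$. ∎
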